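# THE FLOWS REALIZED BY TIKHONOV REGULARIZATIONS OF PSEUDOMONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen Thanh Hao proved that Tikhonov regularization converges for solvable, continuous, pseudomonotone variational inequalities in $\mathbb R^n$, and asked how well behaved the operators $F+\varepsilon I$ are. We determine which flows on finite-dimensional compact metric spaces embed in an equation $\dot x=-F(x)-\varepsilon x$ with $F$ continuous and pseudomonotone. A flow occurs for a given $\varepsilon$ if and only if its set of rest points embeds in the line. It occurs for all $\varepsilon>0$, with a single $F$, if and only if that set is totally disconnected. Moreover, every smooth flow on a closed manifold whose rest points are hyperbolic, with one Jordan block per eigenvalue, occurs as an exponentially attracting manifold for a single smooth $F$ and every $\varepsilon\in(0,1]$. If the flow has no rest points, all the regularized problems can also be made uniquely solvable.

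*Mathematics Subject Classification.* 49J40, 47J20, 37C70.

*Key words and phrases.* Variational inequality, pseudomonotone operator, Tikhonov regularization, embedding of flows, extragradient method.

## 1. Introduction

We begin with the terminology.

**Definition 1.1.** *Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:K\to\mathbb R^n$. The solution set $\mathrm{SOL}(K,F)$ of the variational inequality $\mathrm{VI}(K,F)$ consists of the $x\in K$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in K$. We call $F$*

(a) *pseudomonotone if $\langle F(x),x-y\rangle\ge0$,*

(b) *strictly pseudomonotone if $\langle F(x),x-y\rangle>0$,*

(c) *strongly pseudomonotone if $\langle F(x),x-y\rangle\ge\gamma\|x-y\|^2$ for a fixed $\gamma>0$,*

*whenever $x,y\in K$ are distinct and $\langle F(y),x-y\rangle\ge0$.*

Write $F_\varepsilon=F+\varepsilon I$. Hao settled a question of Facchinei and Pang [1] as follows.

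**Theorem 1.1** (see [4, Theorems 2.1 and 2.2]). *If $F$ is continuous and pseudomonotone and $\mathrm{SOL}(K,F)\neq\emptyset$, then the sets $\mathrm{SOL}(K,F_\varepsilon)$, $\varepsilon>0$, are nonempty and compact. As $\varepsilon\to0^+$, they shrink to the least-norm solution of $\mathrm{VI}(K,F)$.*

To use this theorem one has to solve the regularized problems. The paper [4] ends by asking whether, for small $\varepsilon$, they are pseudomonotone and uniquely solvable. Tam, Yao and Yen [14] found a smooth planar operator for which no $F_\varepsilon$ is pseudomonotone. Khanh [7, 8] found an affine example of the loss of pseudomonotonicity, and proved uniqueness for several classes of problems.

These examples leave room for $F_\varepsilon$ to retain a weaker property that is still enough for computation. We measure what it retains through the equation

$$\dot x=-F_\varepsilon(x),\tag{1.1}$$

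with $\varepsilon$ fixed. In the interior of $K$, the projection and extragradient methods are discretizations of (1.1).

A *flow* on a compact metric space $X$ is a continuous action $(\varphi_t)$ of $\mathbb R$. Its set of rest points is denoted by $\operatorname{Fix}\varphi$. Smooth means $C^\infty$.

**Definition 1.2.** *The operator $F_\varepsilon$ realizes $\varphi$ if there are a topological embedding $T:X\to K$ and a constant $\sigma>0$ such that every curve $t\mapsto T(\varphi_{\sigma t}p)$ solves (1.1).*

For merely continuous $F$, this does not assert uniqueness for the initial value problem.

**Definition 1.3.** *A compact invariant submanifold $\Sigma$ of a smooth vector field $Y$ is exponentially attracting if, near $\Sigma$, there is a smooth function $E$, comparable to $\operatorname{dist}(\cdot,\Sigma)^2$, whose derivative along $Y$ satisfies $YE\le-\gamma E$ for some $\gamma>0$.*

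If $F$ is monotone, (1.1) contracts distances exponentially, so only the one-point flow is realized. For pseudomonotone $F$ and finite-dimensional $X$, we show that the only topological obstruction lies in the rest points. The obstruction changes when one $F$ must serve all values of $\varepsilon$, which is the situation in Hao's question.

Our results are in the spirit of Smale's theorem on competing species [12]. The condition for a single $\varepsilon$ is that of the Bebutov–Kakutani theorem [6, 3]. Our embedding arguments adapt the local-section proof of that theorem and Takens' method [13]; see [2, 5] for delay embeddings with continuous observables. Simulation of higher-order equations by feedback appears in [10], and linearization after a change of time in [11]. We also use Komornik's weighted Gramian [9].

Section 2 contains the two realization theorems. Section 3 examines their hypotheses and their consequences for algorithms.

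## 2. Realization theorems

In $\mathbb R^n$ put

$$e=(1,\dots,1),\qquad G(x)=\operatorname{diag}(1,\dots,n)(x-e),\qquad \Gamma(c)=\Big(\frac{j}{j+c}\Big)_{j=1}^n .$$

Thus $G$ is strongly monotone, and $\Gamma(c)$ is the only zero of $G+cI$ for $c>0$. The operators constructed in this section have the form $F=\lambda G$ with a scalar function $\lambda$. If $\lambda>0$ off $e$, such an $F$ is strictly pseudomonotone and $\mathrm{SOL}(\mathbb R^n,F)=\{e\}$. If $\inf\lambda>0$, it is strongly pseudomonotone.

Our first result is the classification.

**Theorem 2.1.** *Let $\varphi$ be a flow on a nonempty compact metric space $X$ of covering dimension $d<\infty$. Below, $F$ ranges over continuous pseudomonotone operators on closed convex subsets of Euclidean spaces.*

(a) *Given $\varepsilon>0$, there is an $F$ such that $F_\varepsilon$ realizes $\varphi$ if and only if $\operatorname{Fix}\varphi$ is homeomorphic to a subset of $\mathbb R$.*

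(b) *The following are equivalent:*

- (i) *for some $F$, the operator $F_\varepsilon$ realizes $\varphi$ for every $\varepsilon>0$;*
- (ii) *for some $F$, it does so for uncountably many $\varepsilon>0$;*
- (iii) *$\operatorname{Fix}\varphi$ is totally disconnected (possibly empty).*

*Whenever $F$ exists in* (a) *or* (b)*, one can take $K=\mathbb R^{2d+3}$ and $F=\lambda G$ with $\lambda$ continuous and $1/2\le\lambda\le2$.*

The proof needs four lemmas. The first is elementary and supplies both obstructions.

**Lemma 2.1.** *Let $F$ be pseudomonotone and $\varepsilon,\varepsilon'>0$. If $x\in\mathrm{SOL}(K,F_\varepsilon)$, $y\in\mathrm{SOL}(K,F_{\varepsilon'})$ and $\|x\|=\|y\|$, then $x=y$.*

*Proof.* Otherwise $\langle F(x),y-x\rangle\ge\varepsilon\langle x,x-y\rangle=\varepsilon\|x-y\|^2/2>0$. Symmetrically, $\langle F(y),x-y\rangle>0$. This contradicts pseudomonotonicity. □

The next lemma connects (1.1) with scalar equations of order $n$. Write $z=(z_0,\dots,z_{n-1})$, $\partial_i=\partial/\partial z_i$ and $\mathcal D=\sum_{i<n}z_{i+1}\partial_i$, where $z_n$ is an extra variable.

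**Lemma 2.2.** *There are an open set $\Omega\subset\{z_0>0\}$ containing all $(c,0,\dots,0)$ with $c>0$, a polynomial $R$ positive on $\Omega$, and a diffeomorphism $\Theta$ of $\Omega$ onto an open subset of $\mathbb R^n$, such that $\Theta(c,0,\dots,0)=\Gamma(c)$ and*

$$\mathcal D\Theta=-\frac{G(\Theta)}{z_0}-(1+\mathcal D\log R)\,\Theta,\qquad \partial_{n-1}\Theta=-\frac{z_0^{n-1}}{R}\,\Theta.\tag{2.1}$$

*Proof.* Define $Q_0=1$ and $Q_{k+1}=z_0(Q_k+\mathcal DQ_k)$ for $k<n$. By induction, for $k\geq1$, $Q_k$ equals $z_0^{k-1}z_{k-1}$ plus a polynomial in $z_0,\dots,z_{k-2}$. Hence $(Q_1,\dots,Q_n)$ is a diffeomorphism of the half-space $\{z_0>0\}$ onto itself. Also $Q_k(c,0,\dots,0)=c^k$.

For a polynomial $f(s)=\sum f_ks^k$ put $f[Q]=\sum f_kQ_k$. Let

$$P(s)=\prod_{j=1}^n(s+j),\quad P_j(s)=\frac{P(s)}{s+j},\quad R=P[Q],\quad R_j=jP_j[Q].$$

Set $\Omega=\{z_0>0,\ R>0\}$ and $\Theta=(R_1,\dots,R_n)/R$. The polynomials $P,P_1,\dots,P_n$ form a basis of the polynomials of degree at most $n$. So $\Theta$ is the preceding diffeomorphism followed by an invertible projective map. Its value at $(c,0,\dots,0)$ is $\Gamma(c)$.

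The identity $sP_j=P-jP_j$ gives $z_0(R_j+\mathcal DR_j)=j(R-R_j)$. Dividing by $z_0R$ yields the first formula of (2.1). Comparing its coefficients of $z_n$ yields the second. □

Let $Vg(p)=\frac d{dt}g(\varphi_tp)|_{t=0}$ and $J^kg=(g,Vg,\dots,V^{k-1}g)$. Let $C^n_\varphi(X)$ be the Banach space of functions for which $g,Vg,\dots,V^ng$ exist and are continuous, normed by $\max_k\|V^kg\|_\infty$.

**Lemma 2.3.** *Let $w\in C^n_\varphi(X)$. Suppose that $J^nw$ is injective with values in $\Omega$, and that $\omega:=1+V(\log R\circ J^nw)>0$. Put $S=\Theta\circ J^nw$. If $F=\lambda G$ and*

$$\lambda\circ S=\frac{\varepsilon}{w\omega},\tag{2.2}$$

*then $F_\varepsilon$ realizes $\varphi$, with $\sigma=\varepsilon$ and $T(X)=S(X)$. If $\varphi$ is a smooth flow on a closed manifold and $J^nw$ is a smooth embedding, so is $T$.*

*Proof.* By (2.1) and (2.2), $VS=-(\omega/\varepsilon)F_\varepsilon(S)$. We remove the factor $\omega$ by a conjugacy. Put

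$$\rho=\log R\circ J^nw,\qquad \kappa(p)=\varphi_{\rho(p)}p,\qquad \tau_p(t)=t+\rho(\varphi_tp)-\rho(p).$$

Then $\tau_p'(t)=\omega(\varphi_tp)$, so $\tau_p$ is an increasing bijection of $\mathbb R$. Since $\kappa(\varphi_tp)=\varphi_{\tau_p(t)}\kappa(p)$, the map $\kappa$ sends each orbit onto itself.

If $\kappa(\varphi_tp)=\kappa(p)$, then $a=\tau_p(t)$ satisfies $\varphi_ap=p$. Hence $\tau_p(a)=a=\tau_p(t)$, so $t=a$ and $\varphi_tp=p$. Thus $\kappa$ is a homeomorphism, and $T=S\circ\kappa^{-1}$ satisfies $VT=-F_\varepsilon(T)/\varepsilon$. In the smooth case $d\kappa=d\varphi_{\rho(p)}\circ(I+V\otimes d\rho)$ is invertible, because $1+V\rho>0$. □

If $g\in C^n_\varphi(X)$ has $J^ng$ injective and $c>0$, then $w=c+\delta g$ satisfies the assumptions on $w$ for small $\delta>0$. Furthermore,

$$S\to\Gamma(c),\qquad w\omega\to c\qquad\text{uniformly as }\delta\to0.\tag{2.3}$$

**Lemma 2.4.** *If $\dim X\le d$, $n=2d+3$ and $\operatorname{Fix}\varphi$ embeds in $\mathbb R$, then $J^ng$ is injective for some $g\in C^n_\varphi(X)$.*

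*Proof.* Extend an embedding $\operatorname{Fix}\varphi\to\mathbb R$ continuously to $X$, and average it along the flow against a smooth compactly supported probability density. This shows that the closed affine space $\mathcal A\subset C^n_\varphi(X)$ of extensions of the embedding is nonempty.

The local section theorem (see [3]) says that each $p\notin\operatorname{Fix}\varphi$ lies in a compact set $\Delta$ such that, for some $\ell>0$, the map $(q,t)\mapsto\varphi_tq$ embeds $\Delta\times[-\ell,\ell]$ onto a neighborhood of $p$. Call this neighborhood a box. Shrinking $\Delta$ and $\ell$, we can make it arbitrarily small. We can also arrange that $\Delta_0\times(-\ell,\ell)$ has open image for some relatively open $\Delta_0\ni p$. A *core* of the box is the image of $\Delta_1\times[-\ell/2,\ell/2]$, where $\Delta_1\subset\Delta_0$ is a compact neighborhood of $p$ in $\Delta$. Choose a product cutoff $\chi(q,t)$, continuous in $q$ and smooth in $t$, compactly supported in $\Delta_0\times(-\ell,\ell)$ and equal to $1$ near the core.

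Let $U,U'$ be cores of disjoint boxes. We claim that the open condition $J^ng(U)\cap J^ng(U')=\emptyset$ is dense in $\mathcal A$.

Given $g\in\mathcal A$, consider the continuous map $u:\Delta\to C^n[-\ell,\ell]$ defined by $u(q)(t)=g(\varphi_tq)$. Take a partition of unity subordinate to a fine finite cover of $\Delta$ of multiplicity at most $d+1$. It gives a uniform approximation $\tilde u$ of $u$ with values in finitely many simplices of dimension at most $d$. Replace $g$ by $g+\chi(\tilde u-u)$, and do the same in the second box.

Now add $\chi f(t)$ in the first box, where $f$ is a polynomial of degree less than $n$. If the images of the cores meet, then

$$f^{(k)}(t)=v_2^{(k)}(t')-v_1^{(k)}(t)\qquad(0\le k<n)$$

for some times $t,t'$ and some $v_1,v_2$ in the respective simplices. These equations determine $f$ as a Lipschitz function of $(v_1,t,v_2,t')$, which involves at most $2d+2<n$ parameters. The exceptional $f$ therefore form a null set, and the claim follows.

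The claim also holds for $U'=\operatorname{Fix}\varphi$, by the same argument, because $J^ng(\operatorname{Fix}\varphi)$ lies in a line. Countably many products $U\times U'$ of these two kinds cover the pairs $(p,p')$ with $p\ne p'$ and $p\notin\operatorname{Fix}\varphi$. Every $g\in\mathcal A$ separates the rest points, so Baire's theorem finishes the proof. □

*Proof of Theorem 2.1.* (a) If $F_\varepsilon$ realizes $\varphi$, then $F_\varepsilon$ vanishes on $T(\operatorname{Fix}\varphi)$. By Lemma 2.1, $p\mapsto\|T(p)\|$ embeds $\operatorname{Fix}\varphi$ in $\mathbb R$.

Conversely, take $g$ from Lemma 2.4 and $w=\varepsilon+\delta g$. For small $\delta$, (2.2) defines a continuous function $S(X)\to[1/2,2]$, by (2.3). Extend it by Tietze's theorem and apply Lemma 2.3.

(b) Clearly (i) implies (ii).

(ii) ⇒ (iii). Suppose $\operatorname{Fix}\varphi$ contains a connected set with more than one point. For each $\varepsilon$ in (ii), the norms of the zeros of $F_\varepsilon$ then cover a nondegenerate interval. Two of these intervals, for $\varepsilon\neq\varepsilon'$, share a positive rational number. Lemma 2.1 gives $x\ne0$ with $F(x)=-\varepsilon x=-\varepsilon'x$, which is impossible.

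(iii) ⇒ (i). Let $C$ be the Cantor set, and let the flow act on $X\times C$ through the first factor. This space has dimension $d$. Its set of rest points is compact and totally disconnected, so it embeds in $\mathbb R$. Take $g$ from Lemma 2.4 for this flow.

Choose an increasing sequence $(c_k)_{k\in\mathbb Z}$ with limits $0$ and $\infty$, such that $c_{k+1}/c_k\le3/2$ and $c_{k+1}/c_k\to1$ as $|k|\to\infty$. Choose continuous surjections $\varepsilon_k:C\to[c_k,c_{k+1}]$. Let $w_k=c_k+\delta_kg$, with associated $S_k,\omega_k$, and prescribe

$$\lambda(S_k(p,u))=\frac{\varepsilon_k(u)}{(w_k\omega_k)(p,u)},\qquad\lambda(0)=\lambda(e)=1.$$

The points $\Gamma(c_k)$ are distinct and accumulate only at $0$ and $e$. By (2.3), we can choose the $\delta_k$ so that the sets $S_k(X\times C)$ are pairwise disjoint, avoid $0$ and $e$, and converge to these points as $k\to\pm\infty$. We can also ensure that the prescribed values lie in $[1/2,2]$ and tend uniformly to $1$ as $|k|\to\infty$.

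Then $\lambda$ is continuous on a compact set, and extends to a continuous function $\mathbb R^n\to[1/2,2]$. Every $\varepsilon>0$ equals some $\varepsilon_k(u)$, and Lemma 2.3 applies to $X\times\{u\}$. □

For smooth flows we can make $F$ smooth and make all the copies attracting.

**Theorem 2.2.** *Let $V$ be a smooth vector field on a closed manifold $M$ of dimension $d\ge1$. Assume that at each zero $p$ of $V$, the matrix $DV(p)$ has no eigenvalue on the imaginary axis and has one Jordan block per eigenvalue. Put $n=2d+3$. Then there is a smooth, globally Lipschitz, strictly pseudomonotone $F:\mathbb R^n\to\mathbb R^n$, with $\mathrm{SOL}(\mathbb R^n,F)=\{e\}$, such that:*

(a) *for every $\varepsilon\in(0,1]$, $F_\varepsilon$ realizes the flow of $V$ through a smooth embedding whose image is exponentially attracting for (1.1);*

(b) *if $V$ has no zeros, $\mathrm{VI}(\mathbb R^n,F_\varepsilon)$ has exactly one solution for every $\varepsilon>0$.*

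Once $F$ is fixed, changing $\varepsilon$ pushes the vector field in one prescribed direction. We need attracting copies of $V$ that survive this push with exactly the same dynamics. The next lemma provides them. For a function $\Phi$ of $y=(y_0,\dots,y_{m-1})$, write $Y[\Phi]=(y_1,\dots,y_{m-1},\Phi(y))$.

**Lemma 2.5.** *Let $V$ be as in Theorem 2.2 and $m=2d+2$. There are $g,\eta\in C^\infty(M)$, an open set $O\subset\mathbb R^m$, $s_0>0$ and a smooth function $\Phi_s(y)$ on $O\times(-s_0,s_0)$ with $\partial_s\Phi_s>0$, such that the following holds. For $g_s=g+s\eta$ and $|s|<s_0$, the map $J^mg_s$ embeds $M$ in $O$, satisfies $V^mg_s=\Phi_s\circ J^mg_s$, and has exponentially attracting image for $Y[\Phi_s]$.*

*Proof. Step 1: disjoint flow boxes.* By the Hartman–Grobman theorem, the finitely many zeros have disjoint open neighborhoods containing no entire nonconstant orbit. The complement of these neighborhoods is compact. So there are finitely many closed transversal $(d-1)$-disks whose interiors together meet every nonconstant orbit.

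We make the disks disjoint inductively. Let $D$ be the union of those already treated, and let $D'$ be the next. For $q\in D'$, the set of $t$ with $\varphi_tq\in D$ is discrete. Hence there are an arbitrarily small $t_q$ and a disk $D_q$ around $q$, in a slight enlargement of $D'$, with $\varphi_{t_q}D_q\cap D=\emptyset$. Select finitely many $D_q$ whose interiors cover $D'$, perturb their times to be distinct, and replace $D'$ by the disks $\varphi_{t_q}D_q$.

Now let $D$ be the final union. Choose $\ell<1/2$ so that the flow embeds $D\times[-2\ell,2\ell]$. Let $B$ and $B'$ be the images of $D\times[-\ell,\ell]$ and $D\times(-\ell,\ell)$. No orbit segment of duration $1$ lies in $B$. On $B$ define

$$b(\varphi_tq)=(\ell^2-t^2)^{m+1}.$$

*Step 2: the choice of $g$.* Take a finite-dimensional space of smooth functions realizing all pairs of $m$-jets at any two distinct points. Polynomials of degree at most $2m+1$, restricted to an embedded copy of $M$, will do. If $V(p)\neq0$, coordinates straightening $V$ show that the linear maps

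$$g\mapsto J^mg(p)-J^mg(q)\quad(q\ne p),\qquad g\mapsto d(J^mg)_p\xi\quad(0\neq\xi\in T_pM)$$

are onto $\mathbb R^m$. The pairs $(p,q)$ and $(p,\xi)$ range over manifolds of dimension $2d<m$. By parametric transversality, for almost every $g$ neither expression ever vanishes, and the second never equals $J^mb(p)$ for $p\in B'$.

Almost every $g$ also separates the zeros. At a zero, $d(V^kg)_p=dg_p\,DV(p)^k$. By the Jordan block assumption, these covectors ($k<d$) span $T_p^*M$ for almost every $g$.

Fix such a $g$. Then $J=J^mg$ is an embedding with image $\Sigma$. Since $b>0$ on $B'$,

$$J^mb(p)\notin T_{J(p)}\Sigma\qquad(p\in B').\tag{2.4}$$

Let $\pi$ be the nearest-point projection onto $\Sigma$ followed by $J^{-1}$, and put $\nu(y)=y-J(\pi y)$. Call a smooth $\Phi$ near $\Sigma$ *admissible* if $\Phi\circ J=V^mg$. In that case $J$ carries $V$ to $Y[\Phi]$. Put

$$L_\Phi\eta=V^m\eta-\sum_{i<m}(\partial_i\Phi\circ J)\,V^i\eta .$$

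*Step 3: making $L_\Phi b>0$ on $B'$.* Start with any admissible $\Phi$. Since $m$ is even, $V^mb$ is asymptotic to a positive multiple of $\ell-|t|$ as $|t|\to\ell$. The lower derivatives are $O((\ell-|t|)^2)$. Thus $L_\Phi b>0$ for $\ell'<|t|<\ell$, with some $\ell'<\ell$.

Extend the normal component of $J^mb$ from $B$ to a smooth normal field $v$ along $J$. Subtracting $C\langle v(\pi y),\nu(y)\rangle$ from $\Phi$ preserves admissibility and adds $C\|v\|^2$ to $L_\Phi b$. By (2.4) and compactness of the part $|t|\le\ell'$, a large $C$ gives $L_\Phi b>0$ on $B'$.

*Step 4: making $\Sigma$ attracting without changing $L_\Phi$ on $B$.* Let $N_p=\mathbb R^m/T_{J(p)}\Sigma$, and let $\Psi_t:N_p\to N_{\varphi_tp}$ be induced by the linearized flow of $Y[\Phi]$. Choose a smooth $\chi\ge0$ on $M$ vanishing exactly on $B$. Let $\beta(p)\in N_p$ be the class of $\chi(p)(0,\dots,0,1)$, and put $\beta_t(p)=\Psi_{-t}\beta(\varphi_tp)$.

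The vectors $\beta_t(p)$, $0\le t\le1$, span $N_p$. Indeed, a covector annihilating them gives a solution of the adjoint system

$$\dot\xi_i=-\xi_{i-1}-(\partial_i\Phi)\,\xi_{m-1}\qquad(0\le i<m,\ \xi_{-1}=0)$$

with $\xi_{m-1}=0$ on a time interval spent outside $B$. The equations successively force $\xi_{m-2},\dots,\xi_0$ to vanish there, so the covector is zero.

Consequently

$$W(p)=\int_0^1(1-t)\,\beta_t(p)\otimes\beta_t(p)\,dt$$

is positive definite. Its derivative along the flow, after transport by $\Psi$, is

$$\dot W=-\beta\otimes\beta+\int_0^1\beta_t\otimes\beta_t\,dt\ \ge\ W-\beta\otimes\beta,$$

by integration by parts. The inner product $(\cdot,\cdot)_p$ on $N_p$ given by $W(p)^{-1}$ therefore satisfies

$$\frac d{dt}\Big|_{t=0}(\Psi_t\nu,\Psi_t\nu)_{\varphi_tp}\le(\beta,\nu)_p^2-(\nu,\nu)_p .$$

Put $E(y)=(\nu(y),\nu(y))_{\pi y}$, identifying a vector with its class. Then

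$$Y[\Phi]E\le(\beta,\nu)^2-E+O(\|\nu\|^3).$$

Subtract $\chi(\pi y)(\beta,\nu(y))_{\pi y}$ from $\Phi$. This preserves admissibility, leaves $L_\Phi$ unchanged on $B$, and adds $-2(\beta,\nu)^2+O(\|\nu\|^3)$ to $Y[\Phi]E$. Hence $Y[\Phi]E\le-E/2$ near $\Sigma$. Fix this $\Phi$ and write $L=L_\Phi$.

*Step 5: a smooth $\eta$ with $L\eta>0$ on $M$.* Suppose none exists. By the Hahn–Banach theorem, some nonzero finite measure $\mu\ge0$ satisfies $\int L\eta\,d\mu=0$ for all smooth $\eta$, and hence for all $\eta\in C^m(M)$.

Test this with $\eta=a(q)b$, extended by zero, where $a\geq0$ is smooth and supported in the interior of $D$. This function is $C^m$, and $L\eta=a\,Lb$. So $\mu$ vanishes near the interior of $D$.

Vanishing of $\mu$ propagates along nonconstant orbits. To see this, let $p,p'$ lie on one orbit segment in a flow box, with $\mu=0$ near $p'$. Let $f$ be smooth and supported sufficiently near $p$. Solve the ordinary differential equation $L\eta=f$ along the segments of the box, with zero data on the side of $p$ away from $p'$, and cut $\eta$ off near $p'$. The result is a smooth function on $M$ with $L\eta=f$ $\mu$-almost everywhere. Thus $\int f\,d\mu=0$, and $\mu=0$ near $p$.

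By Step 1, $\mu$ is supported on the zeros of $V$. At a zero, $L\eta(p)=-\partial_0\Phi(J(p))\,\eta(p)$. Up to sign, this coefficient is the determinant of the Jacobian of $Y[\Phi]$ at $J(p)$. The Jacobian is invertible on $T_{J(p)}\Sigma$, where it is conjugate to $DV(p)$. It is invertible on $N_p$ by Step 4. So the coefficient is nonzero, and $\mu=0$, a contradiction.

*Step 6: the family.* With this $\eta$, define for small $s$ and $y$ near $\Sigma$

$$H_s(y)=y+sJ^m\eta(\pi y),\qquad \Phi_s(H_s(y))=\Phi(y)+sV^m\eta(\pi y).$$

Here $H_s$ is a diffeomorphism near $\Sigma$, $H_s\circ J=J^mg_s$, and $\Phi_s\circ J^mg_s=V^mg_s$. Differentiation at $s=0$ gives $(\partial_s\Phi_s)\circ J=L\eta>0$. So $\partial_s\Phi_s>0$ for small $s$ on a fixed neighborhood $O$ of $\Sigma$.

The pulled-back fields $H_s^*Y[\Phi_s]$ are tangent to $\Sigma$ and depend smoothly on $s$. The derivatives of $E$ along them vanish to second order on $\Sigma$, and so differ from $Y[\Phi]E$ by $O(|s|E)$. Thus $E_s=E\circ H_s^{-1}$ satisfies Definition 1.3 for small $s$. □

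*Proof of Theorem 2.2.* We have $n=m+1$; write $z=(y,z_m)$. The map $(y,s)\mapsto(y,\Phi_s(y))$ is a diffeomorphism of $O\times(-s_0,s_0)$ onto an open set $Z\subset\mathbb R^n$. Let $\zeta(z)$ be the $s$-coordinate, so that $\partial_m\zeta>0$. There is a unique field $Y=(z_1,\dots,z_m,\Xi(z))$ on $Z$ with $Y\zeta=0$. In the coordinates $(y,\zeta)$ it reads $\dot y=Y[\Phi_\zeta](y)$, $\dot\zeta=0$. Hence $J^ng_s$ carries $V$ to $Y$, and its image $\Sigma_s$ lies in $\{\zeta=s\}$.

Fix $s_1\in(0,s_0)$ and an open neighborhood $Z'$ of $\bigcup_{0\le s\le s_1}\Sigma_s$ with compact closure in $Z$. If $V$ has no zeros, then $(Vg_s,\dots,V^mg_s)=d(J^mg_s)V\ne0$, and we take $Z'$ disjoint from the $z_0$-axis. Let $\chi:Z'\to[0,1]$ be smooth, compactly supported, and equal to $1$ near that union.

For $k\ge1$ define on $Z'$

$$\Lambda_k(z)=(1/k,0,\dots,0)+\delta_kz,\qquad \Theta_k=\Theta\circ\Lambda_k,$$

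$$w_k=1/k+\delta_kz_0,\qquad\omega_k=1+Y\log(R\circ\Lambda_k).$$

Choose $\delta_k>0$ so small that $\Lambda_k(\overline{Z'})\subset\Omega$, $\omega_k>0$, and the sets $\Theta_k(\overline{Z'})$ are pairwise disjoint, avoid $e$ and converge to $e$. By (2.1), there are smooth functions $r_k>0$ such that

$$Y\Theta_k=-G(\Theta_k)/w_k-\omega_k\Theta_k,\qquad\partial_m\Theta_k=-r_k\Theta_k.\tag{2.5}$$

Let $\psi$ be smooth, zero on $(-\infty,0]$, with $\psi'>0$ on $(0,\infty)$ and $\psi(s_1)=1$. For a sequence $1=\varepsilon_1>\varepsilon_2>\dots\to0$, put $\psi_k=\varepsilon_{k+1}/2+\varepsilon_k\psi$. Define functions $\chi_k,\lambda_k$, zero outside $\Theta_k(Z')$, by

$$\chi_k\circ\Theta_k=\chi,\qquad\lambda_k\circ\Theta_k=\frac{\chi\,\psi_k(\zeta)}{w_k\omega_k}.$$

Then $\|\lambda_k\|_{C^k}\le C_k\varepsilon_k$, with $C_k$ independent of the sequence. Choose the sequence so that $C_k\varepsilon_k\le2^{-k}$ for $k\ge2$.

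Let $h$ be smooth and nondecreasing, zero exactly on $(-\infty,1]$, and equal to $1$ on $[2,\infty)$. Set

$$\lambda(x)=\sum_k\lambda_k(x)+\sum_k\alpha_k\Big(1-\sum_j\chi_j(x)\Big)h(k\|x-e\|).$$

Each term of the second series is smooth and constant outside a fixed ball. Choose $\alpha_k>0$ so that the $k$-th term has $C^k$ norm at most $2^{-k}$. Then $\lambda$ is smooth, positive off $e$, and constant outside a ball. So $F=\lambda G$ is smooth, globally Lipschitz and strictly pseudomonotone.

(a) Let $\varepsilon\in[\varepsilon_{k+1},\varepsilon_k]$. There is $s\in(0,s_1)$ with $\psi_k(s)=\varepsilon$ and $\psi_k'(s)>0$. Lemma 2.3, with $w=1/k+\delta_kg_s$, gives a smooth realization with image $\Theta_k(\Sigma_s)$.

By (2.5), the pull-back of $-F_\varepsilon$ under $\Theta_k$ near $\Sigma_s$ is

$$\frac{\psi_k(\zeta)}{\omega_k}\,Y+\frac{\varepsilon-\psi_k(\zeta)}{r_k}\,\partial_m .$$

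In other words, (1.1) becomes

$$\dot y=\frac{\psi_k(\zeta)}{\omega_k}\,Y[\Phi_\zeta](y),\qquad\dot\zeta=\frac{\partial_m\zeta}{r_k}\big(\psi_k(s)-\psi_k(\zeta)\big).$$

Near $\Sigma_s$, for suitable positive constants $a,C,C'$, it follows that

$$\frac d{dt}(\zeta-s)^2\le-2a(\zeta-s)^2,$$

$$\dot E_s\le-2aE_s+C|\zeta-s|\sqrt{E_s}\le-aE_s+C'(\zeta-s)^2 .$$

Hence $E_s+(C'/a)(\zeta-s)^2$ satisfies Definition 1.3.

(b) The zeros of $F_\varepsilon$ are the points $\Gamma(c)$, $c>0$, with $c\lambda(\Gamma(c))=\varepsilon$. Since $Z'$ misses the axis and $\Theta$ is injective, all $\chi_k$ and $\lambda_k$ vanish on the curve $\Gamma$. As $\|\Gamma(c)-e\|$ increases with $c$, the function $\lambda(\Gamma(c))$ is positive, continuous and nondecreasing. Therefore $c\lambda(\Gamma(c))$ increases strictly from $0$ to $\infty$. □

## 3. Examples

We first show that unique solvability of the regularized problems does not ensure that the usual methods solve them.

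**Example 3.1.** Let $V$ generate the suspension of the torus automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Theorem 2.2 gives a smooth operator on $\mathbb R^9$ with a single-valued Tikhonov trajectory. Yet for every $\varepsilon\in(0,1]$, equation (1.1) has an attracting three-manifold carrying an Anosov flow of positive entropy.

Fix such an $\varepsilon$, and consider the projection and extragradient steps

$$x^+=x-\alpha F_\varepsilon(x),\qquad x^+=x-\alpha F_\varepsilon(x-\alpha F_\varepsilon(x)).\tag{3.1}$$

Take $E$ from Definition 1.3 on a small tubular neighborhood. For small $r>0$, the set $U=\{E\le r\}$ is a compact neighborhood of the manifold and contains no zero of $F_\varepsilon$. For $x\in U$ and all sufficiently small $\alpha$, both steps satisfy

$$E(x^+)\le(1-\gamma\alpha)E(x)+C\alpha^2\le r.$$

So iterates starting in $U$ stay at a positive distance from the solution.

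The extragradient method with small steps converges for solvable Lipschitz pseudomonotone problems [1, Section 12.1]. Thus it solves this original problem from every starting point, but fails on an open set for each regularized problem with $\varepsilon\le1$.

Next we show that the Jordan block assumption is necessary for the unstable eigenvalues.

**Example 3.2.** Let $F:\mathbb R^n\to\mathbb R^n$ be $C^1$ and pseudomonotone, and let $F_\varepsilon(x)=0$. If $v\perp x$, then $\langle F(x),v\rangle=0$, so $\langle F(x+tv),tv\rangle\ge0$ for all $t$. Therefore

$$\langle DF_\varepsilon(x)v,v\rangle\ge\varepsilon\|v\|^2\qquad(v\perp x).$$

A complex eigenspace of $DF_\varepsilon(x)$ of dimension at least two contains a nonzero vector whose real and imaginary parts are orthogonal to $x$. Its eigenvalue thus has real part at least $\varepsilon$. Hence, if the flow of $V$ is realized through a $C^1$ embedding, each unstable eigenvalue at each zero has only one Jordan block.

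For instance, the flow $z\mapsto \exp(t)z$ on the Riemann sphere has two rest points, so Theorem 2.1 realizes it for all $\varepsilon$. It has no realization on $\mathbb R^n$ with $F$ of class $C^1$ and $T$ a $C^1$ embedding.

Nor can "strictly" be replaced by "strongly" in Theorem 2.2. If $F$ is $C^1$ and strongly pseudomonotone on $\mathbb R^n$, with solution $\bar x$, then $DF(\bar x)$ is positive definite. So $F$ is monotone on a ball around $\bar x$. At a point $x\in T(X)$ farthest from $\bar x$ we have $\langle F_\varepsilon(x),x-\bar x\rangle=0$, whence $\|x-\bar x\|\le\varepsilon\|\bar x\|/\gamma$. For small $\varepsilon$, the set $T(X)$ lies in that ball and must be a point.

The failure in Example 3.1 is local and concerns small steps. In the following explicit example it occurs for every constant step size and almost every starting point.

**Example 3.3.** On $\mathbb R^2$ put $\bar x=(-1,1)$, $z=x-\bar x$ and

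$$F(x)=q(z)\begin{pmatrix}1&1\\-1&1\end{pmatrix}z,\qquad q(z)=z_1^2+9z_1z_2+21z_2^2 .$$

The form $q$ and the matrix are positive definite, so $F$ is strictly pseudomonotone. Setting $c=\varepsilon/q(z)$, we find that the zeros of $F_\varepsilon$ are given by

$$z=\frac{c\,(2+c,\,-c)}{c^2+2c+2},\qquad\varepsilon=\frac{c^3(13c^2-14c+4)}{(c^2+2c+2)^2},\qquad c>0 .$$

The last function is positive, tends to infinity with $c$, and increases from $0$ for small $c$. So for all small $\varepsilon$ there is exactly one solution $x(\varepsilon)$, with $c\sim\varepsilon^{1/3}$. There

$$DF_\varepsilon(x(\varepsilon))=c^2\begin{pmatrix}3&10\\-3&-8\end{pmatrix}+O(c^3).$$

The displayed matrix has eigenvalues $-2$ and $-3$. For small $\varepsilon$, the Jacobian therefore has real eigenvalues $-\mu_1,-\mu_2<0$.

The derivatives of the maps (3.1) at $x(\varepsilon)$ have eigenvalues $1+\alpha\mu_i$ and $1+\alpha\mu_i+\alpha^2\mu_i^2$, respectively. So the solution is repelling for every $\alpha>0$, and an iteration converges to it only by reaching it in finitely many steps. The starting points for which this happens lie in a countable union of proper algebraic sets, which has measure zero.

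These examples suggest two further problems.

**Open question.** *Does Theorem 2.2 remain true, possibly with a larger $n$, when the Jordan block assumption is imposed only on the unstable eigenvalues? Is there a polynomial pseudomonotone $F$ with a zero such that (1.1) has an attracting set of positive entropy for all small $\varepsilon>0$?*
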